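# The Sharp Small-noise Rate of Time-inconsistent Risk-sensitive Equilibria for Markov Decision Processes on $\mathbb R^d$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the limit $\varepsilon\to0^+$ of time-inconsistent risk-sensitive equilibria for $T$-step Markov decision processes on $\mathbb R^d$. The noise is additive and Gaussian, the dynamics are affine in the control, and the costs are Lipschitz, bounded in total and sufficiently convex in the control. The equilibria are then unique. If the terminal cost is $C^{1,1}$ with Hessian uniformly below the identity, they converge at the rate $\varepsilon^{2^{-T}}$. Our main result is that this rate cannot be improved: one stationary, exponentially discounted model on $\mathbb R^2$ attains it for all $T$, with constants independent of $T$. A real-analytic version has the exact rate $\varepsilon^{2^{1-T}}$. In both models the limit has an error of order one at every horizon beyond $\log_2\log(1/\varepsilon)$.

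## 1 Introduction

A risk-sensitive controller of a Markov decision process (MDP) measures a random cost $\mathcal J$ by $\varepsilon\log\mathbb E\exp(\mathcal J/\varepsilon)$; see [8]. If the noise has variance of order $\varepsilon$, the problem tends to a deterministic min-max game as $\varepsilon\to0^+$ [6]. In the time-consistent case this limit is accurate. For quadratic Hamilton–Jacobi equations the optimal rate is $\varepsilon\log(1/\varepsilon)$ [4, 12].

Discounting makes a risk-sensitive problem time-inconsistent, even when it is exponential (see [9, 1] for the resulting non-stationarity). One then looks for an equilibrium among the decision makers of the different steps [14, 16, 3]. Mei [11] constructed such equilibria on countable state spaces and proved that their limit points as $\varepsilon\to0^+$ are equilibria of the limit problem. That paper gives no rate, and it ends by asking what remains true on $\mathbb R^d$.

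Other stability results for time-inconsistent problems concern different perturbations. Bayraktar, Wang and Zhou [2] study the stability of equilibria in stopping problems. Desmettre [5] obtains a first-order rate for the time discretization of smooth, uniformly elliptic problems. The work closest in spirit to ours is that of Wu [15], who shows that the derivative of an entropy-regularized equilibrium with respect to the model can grow polynomially or exponentially in the inverse temperature. We know of no earlier rate or lower bound for the limit in [11].

We determine this rate on $\mathbb R^d$, in discrete time, for a strongly convex class in which all equilibria are unique. In the worst case, **each additional step halves the exponent**.

- Under Assumptions (A) and (B) below, the strategies converge at the rate $\varepsilon^{2^{-T}}$ and the values at the rate $\varepsilon^{2^{1-T}}$ (Theorem 4.1).
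- For every discount factor $\beta\in(0,1)$, one stationary model attains both rates for all $T\ge2$. Real-analytic data postpone the loss by only one step (Theorem 5.6).
- The largest horizon on which the limit is valid for the whole class is therefore $\log_2\log(1/\varepsilon)$, in the sense of Corollary 5.7.

By contrast, the precommitted value has error $O(T\varepsilon\log(1/\varepsilon))$ (Remark 4.2). On a countable space with finitely many successors per state, a scalar control and analogous convexity, the pointwise equilibrium error is $O(\varepsilon\log(1/\varepsilon))$ for each fixed $T$ (Proposition 4.3).

The mechanism is as follows. A narrow bump of height $\delta$ in the continuation cost looks like $(\delta-y^2/2)_+$ to a risk-sensitive player, who responds with an action of size $\sqrt\delta$. The envelope theorem does not apply to the preceding player, a familiar feature of time-inconsistency [7]. To that player the action is a new narrow bump, of height $\sqrt\delta$.

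Let $\mathbf U\subset\mathbb R^{d'}$ be nonempty, compact and convex. A strategy $\pi=u_1\oplus\cdots\oplus u_T$ consists of Borel maps $u_t:\mathbb R^d\to\mathbf U$, and $\pi_t=u_t\oplus\cdots\oplus u_T$. The state satisfies
$$X_{t+1}=b(X_t)+Bu_t(X_t)+\sqrt\varepsilon\,\xi_{t+1},$$
where $B$ is a matrix and the $\xi_t$ are independent standard Gaussian vectors. As in [11], for $\tau\le t$ put
$$J^\varepsilon_{\tau,t}(x;\pi_t)=\varepsilon\log\mathbb E_{t,x}\exp\Big[\varepsilon^{-1}\Big(\sum_{j=t}^Tf_{\tau,j}(X_j,u_j(X_j))+g_\tau(X_{T+1})\Big)\Big],\qquad J^0_{\tau,t}=\limsup_{\varepsilon\to0^+}J^\varepsilon_{\tau,t}.$$

**Definition 1.1.** For $\varepsilon\ge0$, a strategy $\pi$ is an *$\varepsilon$-equilibrium* if
$$J^\varepsilon_{t,t}(x;\pi_t)\le J^\varepsilon_{t,t}(x;\tilde u\oplus\pi_{t+1})$$
for all $t$, all $x$ and all Borel $\tilde u:\mathbb R^d\to\mathbf U$. Its value is $V^\varepsilon_t(x)=J^\varepsilon_{t,t}(x;\pi_t)$.

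Section 2 contains the one-step estimates. Section 3 constructs the equilibria, Section 4 proves the upper bounds, and Section 5 proves the lower bounds. Section 6 discusses what remains open.

## 2 Preliminary Results

We write $\|\cdot\|$ for the supremum norm and $\rho=\varepsilon\log(1/\varepsilon)$. Positive values of $\varepsilon$ are at most $1/3$, so that $\varepsilon\le\rho\le\sqrt\varepsilon$.

### 2.1 The One-step Operator

For a bounded Borel function $h$ on $\mathbb R^d$, define
$$\Lambda^\varepsilon h(y)=\varepsilon\log\mathbb E\,e^{h(y+\sqrt\varepsilon\xi)/\varepsilon},\qquad \Lambda^0h(y)=\sup_z\Big[h(z)-\tfrac12|z-y|^2\Big].$$
The two lemmas below collect standard facts on sup-convolution [10] and Laplace's method.

**Lemma 2.1.** *Let $\varepsilon\ge0$ and $F=\Lambda^\varepsilon h$.*

1. *$\Lambda^\varepsilon$ is monotone, commutes with adding constants, and is nonexpansive for $\|\cdot\|$. If $h$ is $\lambda$-Lipschitz, or if $h+\frac\lambda2|\cdot|^2$ is convex, then $F$ has the same property.*
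2. *$F+\frac12|\cdot|^2$ is convex, and $F$ is Lipschitz with constant $\sqrt{2(\sup h-\inf h)}$.*
3. *If $\varepsilon>0$ and a random variable satisfies $0\le S\le\bar S$ for a constant $\bar S$, then $\varepsilon\log\mathbb Ee^{S/\varepsilon}\le\bar Se^{\bar S/\varepsilon}\,\mathbb P(S>0)$.*

*Proof.* Suprema of convex functions are convex, and by Hölder's inequality so are logarithms of integrals of their exponentials. This gives the convexity statements, since $h(z)-\frac12|z-y|^2+\frac12|y|^2$ is affine in $y$. The rest of (1) is immediate.

If $y+p$ is a subgradient of $F+\frac12|\cdot|^2$ at $y$, then $F(y+p)\ge F(y)+\frac12|p|^2$. Since $\inf h\le F\le\sup h$, this proves (2). For (3), use $\log(1+a)\le a$ and $e^a-1\le ae^a$. ∎

**Lemma 2.2.** *Let $\varepsilon>0$.*

1. *If $\|h\|\le L$ and $|h(z)-h(z')|\le L|z-z'|^{1/2}$ for all $z,z'$, then $\|\Lambda^\varepsilon h-\Lambda^0h\|\le C(d,L)\rho$.*
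2. *Let $h\in C^{1,1}$ satisfy $-\lambda_1I\le D^2h\le\lambda_2I$ a.e., with $\lambda_1\ge0$ and $0\le\lambda_2<1$. Fix $y$. Let $z_*$ minimize $\Phi(z)=\frac12|z-y|^2-h(z)$, and let $Z$ have density proportional to $e^{-\Phi/\varepsilon}$. Then, at $y$,*
$$-\tfrac{d\varepsilon}2\log(1+\lambda_1)\le\Lambda^\varepsilon h-\Lambda^0h\le-\tfrac{d\varepsilon}2\log(1-\lambda_2),\tag{2.1}$$
$$\nabla\Lambda^0h=z_*-y,\qquad\nabla\Lambda^\varepsilon h=\mathbb EZ-y=\mathbb E\nabla h(Z),\qquad D^2\Lambda^\varepsilon h=\varepsilon^{-1}\mathrm{Cov}(Z)-I.\tag{2.2}$$
*Moreover $\mathbb E\nabla\Phi(Z)=0$ and $\mathbb E|Z-z_*|^2\le d\varepsilon/(1-\lambda_2)$.*

*Proof.* (1) For every $z$,
$$h(z)-\tfrac12|z-y|^2\le\Lambda^0h(y)+2\varepsilon L-\tfrac\varepsilon2|z-y|^2.$$
Integrating gives $\Lambda^\varepsilon h\le\Lambda^0h+2L\varepsilon+\frac d2\rho$. Conversely, a maximizer in $\Lambda^0h(y)$ lies within $2\sqrt L$ of $y$. On the ball of radius $\varepsilon^2$ around it, $h(z)-\frac12|z-y|^2\ge\Lambda^0h(y)-C\varepsilon$. Integrating over this ball gives the lower bound.

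(2) The function $\Phi(z)-\Phi(z_*)$ lies between $\frac{1-\lambda_2}2|z-z_*|^2$ and $\frac{1+\lambda_1}2|z-z_*|^2$, which gives (2.1). Differentiation gives (2.2). Integration by parts gives $\mathbb E\nabla\Phi(Z)=0$ and $\mathbb E[(Z-z_*)\cdot\nabla\Phi(Z)]=d\varepsilon$. Finally, $(z-z_*)\cdot\nabla\Phi(z)\ge(1-\lambda_2)|z-z_*|^2$. ∎

### 2.2 Assumptions

Fix $N\ge1$ and $\mu\in(0,1)$.

**Assumption (A).**

(A1) $|B|\le N$, the functions $b$, $f_{\tau,t}$, $g_\tau$ are $N$-Lipschitz, and $\sum_{t=\tau}^T\|f_{\tau,t}\|+\|g_\tau\|\le N$.

(A2) For all $t$ and $x$, the function $u\mapsto f_{t,t}(x,u)-\frac12|Bu|^2$ is $\mu$-strongly convex.

**Assumption (B).** Each $g_\tau$ is $C^{1,1}$, with $-NI\le D^2g_\tau\le(1-\mu)I$ a.e.

**Assumption (C).** Each $g_\tau$ is $C^2$, and $D^2g_\tau$ is $N$-Lipschitz.

We use the following classical estimate. If $G,\tilde G$ are continuous and $\mu$-strongly convex on $\mathbf U$, with minimizers $u,\tilde u$, then
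$$\mu|u-\tilde u|^2\le(G-\tilde G)(\tilde u)-(G-\tilde G)(u)\le2\|G-\tilde G\|.\tag{2.3}$$
It follows by adding $G(\tilde u)-G(u)\ge\frac\mu2|u-\tilde u|^2$ to the corresponding inequality for $\tilde G$.

## 3 Time-inconsistent Equilibrium

In our setting the backward recursion of [11] starts from $\Theta^\varepsilon_{\tau,T+1}=g_\tau$ and reads
$$\begin{aligned}
F^\varepsilon_{\tau,t}&=\Lambda^\varepsilon\Theta^\varepsilon_{\tau,t+1},\\
\eta^\varepsilon_t(x)&=\operatorname*{argmin}_{u\in\mathbf U}\big[f_{t,t}(x,u)+F^\varepsilon_{t,t}(b(x)+Bu)\big],\\
\Theta^\varepsilon_{\tau,t}(x)&=f_{\tau,t}(x,\eta^\varepsilon_t(x))+F^\varepsilon_{\tau,t}\big(b(x)+B\eta^\varepsilon_t(x)\big).
\end{aligned}\tag{3.1}$$

**Theorem 3.1.** *Assume (A) and let $\varepsilon\ge0$. The objective in (3.1) is $\mu$-strongly convex. The strategy $\eta^\varepsilon=\eta_1^\varepsilon\oplus\cdots\oplus\eta_T^\varepsilon$ is the unique $\varepsilon$-equilibrium, and $V^\varepsilon_t=\Theta^\varepsilon_{t,t}$. Moreover $\|\Theta^\varepsilon_{\tau,t}\|\le N$, the function $F^\varepsilon_{\tau,t}$ is $2\sqrt N$-Lipschitz, and $\Theta^\varepsilon_{\tau,t}$ is $\frac12$-Hölder with a constant depending only on $N$ and $\mu$.*

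*Proof.* Backward induction gives $\|\Theta^\varepsilon_{\tau,t}\|\le\sum_{j\ge t}\|f_{\tau,j}\|+\|g_\tau\|$. Lemma 2.1(2) then gives the Lipschitz bound and, with (A2), the strong convexity. The objective is Lipschitz in $x$, so $\eta^\varepsilon_t$ is $\frac12$-Hölder by (2.3). The same follows for the bounded function $\Theta^\varepsilon_{\tau,t}$.

Next, for every Borel $\tilde u$,
$$J^\varepsilon_{\tau,t}(x;\tilde u\oplus\eta^\varepsilon_{t+1}\oplus\cdots\oplus\eta_T^\varepsilon)=f_{\tau,t}(x,\tilde u(x))+F^\varepsilon_{\tau,t}(b(x)+B\tilde u(x)).$$
For $\varepsilon>0$ this is the Markov property. For $\varepsilon=0$, Lemmas 2.1(1) and 2.2(1) show by backward induction that $J^\delta_{\tau,t+1}(\cdot\,;\eta^0_{t+1}\oplus\cdots\oplus\eta^0_T)\to\Theta^0_{\tau,t+1}$ uniformly as $\delta\to0^+$. One more application of these lemmas gives the identity.

Hence, given $\eta^\varepsilon_{t+1},\dots,\eta^\varepsilon_T$, the inequality of Definition 1.1 holds at step $t$ exactly when $u_t=\eta^\varepsilon_t$. ∎

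## 4 The Convergence Rate of $\varepsilon$-equilibria

We state the bounds for the first step. Later steps are covered by shortening the horizon.

**Theorem 4.1.** *Assume (A). There is a constant $C=C(d,N,\mu)$, independent of $T$ and $\varepsilon$, such that the following hold.*

1. *$\|\eta^\varepsilon_1-\eta^0_1\|\le C\rho^{2^{-T}}$ and $\|V^\varepsilon_1-V^0_1\|\le C\rho^{2^{1-T}}$.*
2. *Under (B), $\|\eta^\varepsilon_1-\eta^0_1\|\le C\varepsilon^{2^{-T}}$ and $\|V^\varepsilon_1-V^0_1\|\le C\varepsilon^{2^{1-T}}$.*
3. *Under (B) and (C), for $T\ge2$, $\|\eta^\varepsilon_1-\eta^0_1\|\le C\rho^{2^{1-T}}$ and $\|V^\varepsilon_1-V^0_1\|\le C\rho^{2^{2-T}}$.*

*Proof.* Let $D_t=\max_{\tau\le t}\|F^\varepsilon_{\tau,t}-F^0_{\tau,t}\|$, so that $D_t\le2N$. By (3.1) and (2.3),
$$\|V^\varepsilon_t-V^0_t\|\le D_t,\qquad\|\eta^\varepsilon_t-\eta^0_t\|\le\sqrt{2D_t/\mu}.$$
Theorem 3.1 and Lemmas 2.1(1) and 2.2(1) give
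$$D_{t-1}\le D_t+C\|\eta^\varepsilon_t-\eta^0_t\|+C\rho\le C_1\big(\sqrt{D_t}+\rho\big).\tag{4.1}$$
Suppose that $D_{t_0}\le C_2r$, where $\rho^2\le r\le1$. Choose $C_3\ge C_2$ with $C_1(\sqrt{C_3}+1)\le C_3$. Then (4.1) yields $D_{t_0-j}\le C_3r^{2^{-j}}$ for all $0\le j<t_0$.

For (1), take $t_0=T$ and $r=\rho$, using Lemma 2.2(1). For (2), take $t_0=T$ and $r=\varepsilon$, using (2.1).

For (3), apply Lemma 2.2(2) to $h=g_T$. By (C),
$$0=\mathbb E\nabla\Phi(Z)=D^2\Phi(z_*)\,\mathbb E(Z-z_*)+O(\varepsilon).$$
Thus $\|\nabla F^\varepsilon_{T,T}-\nabla F^0_{T,T}\|\le C\varepsilon$ by (2.2). The first inequality in (2.3) gives $\|\eta^\varepsilon_T-\eta^0_T\|\le C\varepsilon$, and the first inequality in (4.1) gives $D_{T-1}\le C\rho$. Take $t_0=T-1$ and $r=\rho$. ∎

**Remark 4.2.** The precommitted values of the first player satisfy $P^\varepsilon_{T+1}=g_1$ and
$$P^\varepsilon_t(x)=\min_u\big[f_{1,t}(x,u)+\Lambda^\varepsilon P^\varepsilon_{t+1}(b(x)+Bu)\big].$$
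Under (A1) they are uniformly bounded and Lipschitz, and this recursion is nonexpansive. Lemma 2.2(1) therefore gives $\|P^\varepsilon_1-P^0_1\|\le CT\rho$.

The next result shows that no exponent is lost in a natural discrete counterpart of our class. Its proof adapts the idea behind the upper Lipschitz stability of programs with finitely many constraints [13].

**Proposition 4.3.** *Let the state space be countable and $\mathbf U=[0,1]$. Suppose that each state $x$ has a finite set $\Gamma(x)$ of successors, with transition probabilities*
$$\exp\big(a^\varepsilon_t(z;x,u)-I_t(z;x,u)/\varepsilon\big),\qquad z\in\Gamma(x).$$
*Assume that $f_{\tau,t}$, $I_t$, $a^\varepsilon_t$ are $C^1$ in $u$, that $a^\varepsilon_t$ and $\partial_ua^\varepsilon_t$ are bounded uniformly in $(\varepsilon,u)$, and that each $f_{t,t}(x,\cdot)-I_t(z;x,\cdot)$ is $\mu$-strongly convex. Then the $0$-equilibrium is unique. For fixed $T$ and $x$, any family of $\varepsilon$-equilibria satisfies*
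$$|\eta^\varepsilon_1(x)-\eta^0_1(x)|+|V^\varepsilon_1(x)-V^0_1(x)|=O(\rho).$$

*Proof.* Let $\Theta^\varepsilon_{\tau,t}$ denote the costs $J^\varepsilon_{\tau,t}$ along the equilibrium. We use backward induction. Fix $t,x$ and suppose that $\Theta^\varepsilon_{\tau,t+1}=\Theta^0_{\tau,t+1}+O(\rho)$ on $\Gamma(x)$ for all $\tau\le t$. Put
$$G_z(u)=f_{t,t}(x,u)-I_t(z;x,u)+\Theta^0_{t,t+1}(z).$$
The limit objective $G=\max_zG_z$ has a unique minimizer $\bar u$. The $\varepsilon$-objective is
$$\varepsilon\log\sum_z\exp\big((G_z(u)+r_z)/\varepsilon+a^\varepsilon_t(z;x,u)\big),$$
where $r_z=O(\rho)$ does not depend on $u$. It converges uniformly to $G$, so $\delta=\eta^\varepsilon_t(x)-\bar u\to0$. By symmetry assume $\delta>0$.

Let $p_z$ be the normalized terms of this sum at $\bar u+\delta$. Optimality gives $\sum_zp_zG_z'(\bar u+\delta)\le C\varepsilon$. If $G_z'(\bar u)\ge0$, then $G'_z(\bar u+\delta)\ge\mu\delta$. If $G_z'(\bar u)<0$, then for some $c>0$ and all small $\delta$,
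$$G_z(\bar u+\delta)\le G(\bar u)-c\delta\le G(\bar u+\delta)-c\delta,$$
so $p_z\le Ce^{(C\rho-c\delta)/\varepsilon}$. If $\delta\ge C'\rho$ with $C'$ large, these last weights are at most $\varepsilon$, and hence $\mu\delta/2\le C\varepsilon$. In either case $\delta=O(\rho)$. Since $f_{\tau,t}$ and $I_t$ are Lipschitz in $u$, it follows that $\Theta^\varepsilon_{\tau,t}(x)=\Theta^0_{\tau,t}(x)+O(\rho)$. ∎

## 5 Examples Attaining the Rate

### 5.1 The Model

Fix $\beta\in(0,1)$. For $k\ge1$, let $z_k\in(0,1)$ solve $z=\beta^k\cos z$. Then $z_1>z_2>\cdots$. Let $\ell$ be one of
$$\ell_1(w)=\sin w,\qquad\ell_2(w)=\sin w-\tfrac1{20}(w-z_1)_+^2(1-w)_+^2.$$
In both cases $\ell$ is bounded and $C^{1,1}$, with $|\ell'|\le2$, $|\ell''|\le1$ a.e., and $\ell'(z_k)=\cos z_k$.

The state is $(x,w)\in\mathbb R^2$ and $\mathbf U=[0,1]$. For a large constant $M$, to be chosen depending only on $\beta$, put
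$$\begin{gathered}
X_{t+1}=M^2X_t-u_t+\sqrt\varepsilon\,\xi_{t+1},\qquad W_{t+1}=u_t+\sqrt\varepsilon\,\xi'_{t+1},\\
f_{\tau,t}(x,w,u)=\beta^{t-\tau}\big[2u^2+(m(x)-z_1)u+\ell(w)\big],\qquad g_\tau(x,w)=\beta^{T+1-\tau}\ell(w),
\end{gathered}\tag{5.1}$$
where $m(x)=M^2x^2/(1+x^2)$. Here $\frac12|Bu|^2=u^2$. So (A) and (B) hold with constants independent of $T$. If $\ell=\ell_1$, the data are real-analytic and (C) holds as well.

For $k\ge0$ define
$$\varphi_k(u)=\beta^k(2u^2-z_1u)+\Lambda^\varepsilon(\beta^{k+1}\ell)(u)-\Lambda^\varepsilon(\beta^{k+1}\ell)(0).$$
The operator $\Lambda^\varepsilon$ acts separately on the two terms of a sum $h_1(x)+h_2(w)$. With $n=T+1-t$ and $k=t-\tau$, the recursion (3.1) therefore gives $\eta^\varepsilon_t(x,w)=v_n(x)$ and
$$\Theta^\varepsilon_{\tau,t}(x,w)=\beta^k\ell(w)+\sum_{j=1}^n\Lambda^\varepsilon(\beta^{k+j}\ell)(0)+\theta_{k,n}(x).\tag{5.2}$$
Here $\theta_{k,0}=0$ and
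$$\begin{aligned}
v_n(x)&=\operatorname*{argmin}_{u\in[0,1]}\big[\varphi_0(u)+m(x)u+F_{n-1}(M^2x-u)\big],\qquad F_n:=\Lambda^\varepsilon\theta_{1,n},\\
\theta_{k,n}(x)&=\psi_{k,n}(x)+\Lambda^\varepsilon\theta_{k+1,n-1}\big(M^2x-v_n(x)\big),\\
\psi_{k,n}(x)&=\varphi_k(v_n(x))+\beta^km(x)v_n(x).
\end{aligned}\tag{5.3}$$
These functions depend on $\varepsilon$ but not on $T$. Set
$$K=\frac9{1-\beta},\qquad\alpha=\frac\beta2(\cos z_2-\cos z_1)>0.$$

**Lemma 5.1.**

1. *If $\varepsilon=0$, then $v_n\equiv0$ and $\theta_{k,n}\equiv0$.*
2. *If $\varepsilon>0$, then $3\le\varphi_0''\le K$. Put $s=-\varphi_0'(0)$. As $\varepsilon\to0^+$, the ratio $s/\varepsilon$ has a finite positive limit if $\ell=\ell_1$, and $s/\sqrt\varepsilon$ has one if $\ell=\ell_2$.*
3. *For small $\varepsilon>0$, all $k\ge1$ and all $u\in[0,1]$, we have $\alpha\beta^ku\le\varphi_k(u)\le4\beta^ku$.*

*Proof.* By Lemma 2.1(1), $\varphi_k(u)-\frac32\beta^ku^2$ is convex. Apply Lemma 2.2(2) with $h=\beta^j\ell$ and $y=0$. The minimizer is $z_j$, and we call the corresponding random variable $Z_j$.

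(1) For $\varepsilon=0$, (2.2) gives $\varphi_0'(0)=0$, so $\varphi_0(u)\ge\frac32u^2$. The claim follows from (5.3) by induction.

(2) By Lemma 2.2(2), used at an arbitrary point, $3\le\varphi_0''\le3+(1-\beta)^{-1}\le K$. Also $s=-\mathbb EY$, where $Y=Z_1-z_1$.

Let $\Phi(z)=\frac12z^2-\beta\ell(z)$. Since $\Phi''\ge1-\beta$, dominated convergence applies to the density of $Y/\sqrt\varepsilon$. All its moments converge to those of the law with density proportional to $\exp(-\Phi''(z_1\pm)y^2/2)$ on $\{\pm y>0\}$.

For $\ell_2$ we have $\Phi''(z_1+)>\Phi''(z_1-)$, so this law has negative mean. For $\ell_1$ we have $\Phi'''(z_1)=\beta\cos z_1=z_1$, so
$$0=\mathbb E\Phi'(Z_1)=\Phi''(z_1)\mathbb EY+\tfrac12z_1\mathbb EY^2+O(\varepsilon^{3/2}).$$
Hence $s/\varepsilon\to z_1/(2\Phi''(z_1)^2)>0$.

(3) By Lemma 2.2(2), for $k\ge1$,
$$\varphi_k'(0)=\beta^{k+1}\big(\mathbb E\ell'(Z_{k+1})-\cos z_1\big)\ge\beta^{k+1}\Big(\cos z_2-\cos z_1-\sqrt{\tfrac{\varepsilon}{1-\beta}}\Big).$$
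This is at least $\alpha\beta^k$ for small $\varepsilon$, uniformly in $k$. Convexity gives the lower bound. The upper bound holds because $\Lambda^\varepsilon(\beta^{k+1}\ell)$ is $2\beta^{k+1}$-Lipschitz. ∎

Thus a player at $x=0$ with no continuation cost in $x$ gains only $s$ per unit of a small action, whereas each earlier player loses at least $\alpha\beta^k$ per unit.

### 5.2 Propagation of the Error

From now on $M^2\ge72K$, and $\varepsilon>0$ is small enough for Lemma 5.1(3) to hold and for $0<s\le1$. Define
$$A_n=s^{2^{1-n}},\qquad R_n=\frac{\sqrt{2KA_n}}M,\qquad H_n=\sup_x\theta_{1,n}(x).$$
Note that $A_1=s$ and $A_n\le A_{n+1}=\sqrt{A_n}\le1$.

**Lemma 5.2.** *For all $n\ge1$:*

1. *$\|v_n\|\le KA_n$, and $v_n=0$ outside $[-R_n,R_n]$.*
2. *$\theta_{1,n}\ge\alpha\beta v_n$ and $H_n\le K^2A_n$.*
3. *$\theta_{1,n}\le\varepsilon$ outside $[-R_n,R_n]$.*

*Proof.* Let $X_0=x$ and $X_{j+1}=M^2X_j-v_{n-j}(X_j)+\sqrt\varepsilon\xi_{j+1}$. By (5.3),
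$$\theta_{1,n}(x)=\varepsilon\log\mathbb Ee^{S/\varepsilon},\qquad S=\sum_{j=0}^{n-1}\psi_{1+j,n-j}(X_j).$$
Every term of $S$ is nonnegative, and the first is at least $\alpha\beta v_n(x)$. This gives the first claim in (2).

We prove by induction that
$$3v_n(x)+m(x)\le KA_n\quad\text{whenever }v_n(x)>0.\tag{5.4}$$
At a positive minimizer the derivative of the objective in (5.3) is nonpositive. Since $\varphi_0'(u)\ge3u-s$, Lemma 2.1(2) gives
$$3v_n(x)+m(x)\le s+\sqrt{2H_{n-1}}\quad\text{whenever }v_n(x)>0.$$
As $H_0=0$, this proves (5.4) for $n=1$. Suppose (5.4) holds up to $n$. Then $\psi_{k,i}\le\beta^k(4+m)v_i\le\frac43\beta^kKA_n$ for $k\ge1$ and $i\le n$. Consequently
$$S\le\frac{4KA_n}{3(1-\beta)}\le\frac{K^2A_n}6.$$
Hence $H_n\le K^2A_n/6$, and $s+\sqrt{2H_n}\le(1+K/\sqrt3)A_{n+1}\le KA_{n+1}$. This proves (5.4) and (2).

If $m(x)\le KA_n$, then $m(x)\le M^2/2$, so $|x|\le1$. Then $M^2x^2/2\le m(x)\le KA_n$, which proves (1).

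For (3), let $x>R_n$; the case $x<-R_n$ is symmetric. The control vanishes until the chain enters $[-R_n,R_n]$, and $S=0$ if it never does. At the first entrance time $j\ge1$,
$$X_j=M^{2j}\Big(x+\sqrt\varepsilon\sum_{i=1}^jM^{-2i}\xi_i\Big)\le R_n,\qquad\text{so}\qquad\sqrt\varepsilon\sum_{i=1}^jM^{-2i}\xi_i\le-\frac{R_n}2.$$
The last sum is a Gaussian martingale with total variance at most $2\varepsilon M^{-4}$. The exponential form of Doob's inequality gives
$$\mathbb P(S>0)\le\exp\Big(-\frac{R_n^2M^4}{16\varepsilon}\Big)=\exp\Big(-\frac{KM^2A_n}{8\varepsilon}\Big)\le e^{-2K^2A_n/\varepsilon}.$$
By Lemma 2.1(3), $\theta_{1,n}(x)\le K^2A_ne^{-K^2A_n/\varepsilon}\le\varepsilon$. ∎

The next lemma turns a slope of the continuation cost into an action.

**Lemma 5.3.** *Suppose $F_n'(y)\ge p$, where $0<p\le K$ and $(|y|+p)^2\le M^2p/2$. Then $\|v_{n+1}\|\ge p/(2K)$.*

*Proof.* Put $u=p/(2K)$ and $x=(y+u)/M^2$. Then $m(x)\le(y+u)^2/M^2\le p/2$. The objective defining $v_{n+1}(x)$ has, at $u$, the derivative
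$$\varphi_0'(u)+m(x)-F_n'(y)\le Ku+\tfrac p2-p=0.$$
It is strictly convex, so $v_{n+1}(x)\ge u$. ∎

We can now prove that each step takes a square root.

**Lemma 5.4.** *There is a constant $C_M$, depending only on $\beta$ and $M$, such that the following holds for every $n\ge1$. If $H_n\ge16R_n^2$ and $H_n\ge C_M\rho$, then*
$$\|v_{n+1}\|\ge\frac{\sqrt{H_n}}{8K},\qquad\theta_{0,n+1}(0)\ge\frac{H_n}2.$$

*Proof.* Write $H=H_n$. By Lemma 5.1(2) we may take $C_M$ so large that $\varepsilon\le H/8$ and $s^2\le H/8$.

By Theorem 3.1, (5.2) and Lemma 5.2(2), $\theta_{1,n}$ is bounded and $\frac12$-Hölder, with constants depending only on $\beta$ and $M$. By Lemma 5.2(3) it attains its maximum at some $x_*\in[-R_n,R_n]$. After enlarging $C_M$, Lemma 2.2(1) gives
$$F_n(y)\ge\tfrac34H-\tfrac12(y-x_*)^2\quad\text{for all }y.\tag{5.5}$$

Let $y_0=-R_n-\sqrt{2H}$. Since $\theta_{1,n}\le\varepsilon+H\mathbf 1_{[-R_n,\infty)}$ and $\mathbb P(\sqrt\varepsilon\xi\ge\sqrt{2H})\le e^{-H/\varepsilon}$,
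$$F_n(y_0)\le\varepsilon+\varepsilon\log2\le H/4.$$
So $F_n(x_*)-F_n(y_0)\ge H/2$. As $R_n\le\sqrt H/4$, the interval $[y_0,x_*]$ has length at most $2\sqrt H$ and lies in $[-2\sqrt H,2\sqrt H]$. It therefore contains a point $y$ with $F_n'(y)\ge p:=\sqrt H/4$. Because $\sqrt H\le K$ and $M^2\ge72K$,
$$(|y|+p)^2\le9H\le9K\sqrt H\le M^2p/2.$$
Lemma 5.3 gives the first claim.

For the second, use $m(0)=0$, the bound $\varphi_0(u)\ge\frac32u^2-su$, and (5.5):
$$\theta_{0,n+1}(0)\ge\min_u\Big[\tfrac32u^2-su+\tfrac34H-u^2-x_*^2\Big]\ge\tfrac34H-\tfrac12s^2-\tfrac1{16}H\ge\tfrac12H.\qquad∎$$

For $\ell_1$ the first bump has height of order $\varepsilon$, which is too small for Lemma 5.4. We treat that step directly.

**Lemma 5.5.** *Let $M$ be large, depending only on $\beta$, and then let $\varepsilon$ be small. Then $\|v_1\|\ge s/K$ and $H_1\ge16R_1^2$. If $\ell=\ell_1$, then also $H_2\ge16R_2^2$ and $\|v_2\|\ge c_M\sqrt\varepsilon$ for a constant $c_M>0$.*

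*Proof.* Since $F_0=0$ and $\varphi_0'(u)\le Ku-s$, we have $v_1(x)\ge(s-m(x))/K$. Hence $H_1\ge\alpha\beta s/K$. For large $M$ this exceeds $16R_1^2=32Ks/M^2$.

Let $\ell=\ell_1$, so that $s$ is comparable to $\varepsilon$. The constants $c_i,C_i>0$ below depend only on $\beta$. We have $\theta_{1,1}\ge\alpha\beta s/(2K)$ for $|x|\le\sqrt{s/2}/M$. By Jensen's inequality,
$$F_1(0)\ge\mathbb E\,\theta_{1,1}(\sqrt\varepsilon\xi)\ge c_1\varepsilon/M.$$
On the other hand, $\theta_{1,1}=\psi_{1,1}$ vanishes outside $[-R_1,R_1]$ and is at most $K^2s$. At $y_0=-R_1-\sqrt{M\varepsilon}$, Lemma 2.1(3) gives $F_1(y_0)\le C_1\varepsilon e^{-M/2}$.

For large $M$ we thus have $F_1(y_0)\le F_1(0)/2$ and $|y_0|\le2\sqrt{M\varepsilon}$. So some $y\in[y_0,0]$ satisfies
$$F_1'(y)\ge p:=\tfrac14c_1M^{-3/2}\sqrt\varepsilon.$$
For fixed $M$ we have $(|y|+p)^2=O(\varepsilon)$, so Lemma 5.3 applies when $\varepsilon$ is small. It gives $\|v_2\|\ge p/(2K)$, and hence $H_2\ge c_2M^{-3/2}\sqrt\varepsilon$. Since $16R_2^2\le C_2M^{-2}\sqrt\varepsilon$, the claim follows for large $M$. ∎

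### 5.3 The Lower Bound

**Theorem 5.6.** *For every $\beta\in(0,1)$ there are $M,\varepsilon_0,c,C>0$, depending only on $\beta$, with the following property. In the model (5.1), $\eta^0_t\equiv0$ for all $t$ and $T$. For all $0<\varepsilon\le\varepsilon_0$ and $w\in\mathbb R$:*

1. *If $\ell=\ell_2$, then*
$$\begin{aligned}
c\,\varepsilon^{2^{-T}}&\le\|\eta^\varepsilon_1-\eta^0_1\|\le C\varepsilon^{2^{-T}}&&(T\ge1),\\
c\,\varepsilon^{2^{1-T}}&\le V^\varepsilon_1(0,w)-V^0_1(0,w)\le C\varepsilon^{2^{1-T}}&&(T\ge2).
\end{aligned}$$
2. *If $\ell=\ell_1$, so that the data are real-analytic, then*
$$\begin{aligned}
c\,\varepsilon^{2^{1-T}}&\le\|\eta^\varepsilon_1-\eta^0_1\|\le C\varepsilon^{2^{1-T}}&&(T\ge1),\\
c\,\varepsilon^{2^{2-T}}&\le V^\varepsilon_1(0,w)-V^0_1(0,w)\le C\varepsilon^{2^{2-T}}&&(T\ge3).
\end{aligned}$$

*Thus Theorem 4.1(2) is sharp up to constants, and the exponents in Theorem 4.1(1) and (3) are optimal.*

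*Proof.* Lemma 5.1(1) gives $\eta^0_t\equiv0$. Put $\kappa=32K/M^2$, so that $16R_n^2=\kappa A_n$. Fix $M$ so large that Lemma 5.5 holds and $\sqrt\kappa\le\alpha\beta/(8K)$.

Let $n_0=1$ if $\ell=\ell_2$, and $n_0=2$ if $\ell=\ell_1$. For $n\ge n_0$ we have $A_n\ge A_{n_0}$, and $A_{n_0}$ is comparable to $\sqrt\varepsilon$. So we can choose $\varepsilon_0$, independently of $n$, such that $\kappa A_n\ge C_M\rho$ for all $n\ge n_0$ and $\varepsilon\le\varepsilon_0$.

Lemma 5.5 gives $H_{n_0}\ge\kappa A_{n_0}$. If $n\ge n_0$ and $H_n\ge\kappa A_n$, then Lemmas 5.4 and 5.2(2) give
$$\|v_{n+1}\|\ge\frac{\sqrt\kappa}{8K}A_{n+1},\qquad H_{n+1}\ge\frac{\alpha\beta\sqrt\kappa}{8K}A_{n+1}\ge\kappa A_{n+1}.$$
By induction these inequalities hold for all $n\ge n_0$. Together with Lemmas 5.5 and 5.2(1), they give
$$cA_T\le\|v_T\|\le KA_T\qquad(T\ge1).$$

For $T>n_0$, Lemma 5.4 and the choice $u=0$ in (5.3) give
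$$\tfrac\kappa2A_{T-1}\le\theta_{0,T}(0)\le H_{T-1}\le K^2A_{T-1}.$$
By (5.2), Lemma 5.1(1) and (2.1),
$$\big|V^\varepsilon_1(0,w)-V^0_1(0,w)-\theta_{0,T}(0)\big|\le\frac\varepsilon2\sum_{j\ge1}\log\frac1{1-\beta^j}\le C\varepsilon.$$
This is at most $\kappa A_{T-1}/4$ once $\varepsilon_0$ is small enough, uniformly in $T>n_0$.

Finally, Lemma 5.1(2) shows that $A_n$ is comparable to $\varepsilon^{2^{-n}}$ for $\ell_2$ and to $\varepsilon^{2^{1-n}}$ for $\ell_1$, uniformly in $n$. ∎

**Corollary 5.7.** *Let the horizon $T=T(\varepsilon)$ depend on $\varepsilon$.*

1. *Suppose $\log_2\log(1/\varepsilon)-T(\varepsilon)\to+\infty$. Then $\|\eta^\varepsilon_1-\eta^0_1\|$ and $\|V^\varepsilon_1-V^0_1\|$ tend to zero, uniformly over all models satisfying (A) with fixed $d,N,\mu$.*
2. *Let $a\in\mathbb R$. In either model of Theorem 5.6, both errors are at least $c\exp(-2^{a+2})$ whenever $\varepsilon\le\varepsilon_0$ and $T\ge\max\{3,\ \log_2\log(1/\varepsilon)-a\}$.*

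*In particular, in these models*
$$\lim_{T\to\infty}\lim_{\varepsilon\to0^+}\|\eta^\varepsilon_1\|=0,\qquad\text{whereas}\qquad\liminf_{\varepsilon\to0^+}\liminf_{T\to\infty}\|\eta^\varepsilon_1\|\ge c.$$

*Proof.* Insert $\varepsilon^{2^{-T}}=\exp\big(-2^{\log_2\log(1/\varepsilon)-T}\big)$ into Theorems 4.1(1) and 5.6, and use $\rho\le\sqrt\varepsilon$. ∎

## 6 Concluding Remarks

Under Assumption (A), the convergence theorem of [11] extends to $\mathbb R^d$, but its best possible quantitative form has an exponent that decays like $2^{-T}$. This loss occurs although every player solves a strongly convex problem, the discounting is exponential, the data are analytic, and the limit equilibrium is the constant strategy $0$. In the same model the precommitted value converges at the rate $T\varepsilon\log(1/\varepsilon)$.

Our lower bounds are worst-case statements. In (5.1) the limit player at $x=0$ is indifferent to first order between acting and not acting, and we do not determine the rate for generic data. We also do not know whether the logarithms in Theorem 4.1(1) and (3) are necessary. Continuous time is not treated here.
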